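# Optimizing All but Constantly Many Windows in Deadline-Free Single-Machine Scheduling with Setup Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study makespan minimization on a single machine with sequence-dependent setup times and without deadlines. Window local search rearranges $k$ consecutive jobs until no such window can be improved. We ask how many windows can be made optimal simultaneously in polynomial time. For arbitrary setup times, we give a randomized algorithm with expected polynomial running time whose output always has at most $2^{O(k^2\log k)}$ improvable windows, independently of the number of jobs. For fixed $k$, it can be made deterministic. In contrast, for every fixed $k\ge5$, hill climbing with window moves can need exponentially many steps, under every pivot rule, to reach any constant number of improvable windows. For $k=2$ and symmetric setup times, we compute a schedule with no improvable window in polynomial time.

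## 1 Introduction

When a machine must be set up between products, the order of the jobs determines how much time is lost. Finding the best order contains the Traveling Salesperson Problem (TSP), so large instances are commonly treated by local search. Balzereit et al. [1] studied *window* local search for this task, in which one step rearranges $k$ consecutive jobs. They gave fixed-parameter algorithms for a single step and derived hill-climbing heuristics from them.

The guarantee that such a heuristic works towards is that every window is ordered optimally. A fast single step does not tell us when this guarantee is reached, since improving one window can spoil the windows that overlap it. The guarantee is, however, a conjunction of one condition per window, so it can be met in part. This suggests the following question.

> *How many windows of a schedule can be made optimal simultaneously in polynomial time?*

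We study this question for instances without deadlines, the setting in which the hardness result of [1] is proved. There is a simple baseline. Split the $n$ jobs into sets of size about $\log n$ and order each set optimally by dynamic programming [8]. This leaves $O(kn/\log n)$ improvable windows. We are not aware of a better bound for arbitrary setup times.

**Related Work.** The window neighborhood is also known as fragment optimization [11]. The complexity theory of local optima goes back to Johnson, Papadimitriou, and Yannakakis [10]. Krentel [13] showed that TSP with the $k$-opt neighborhood is PLS-complete for large constant $k$. Heimann, Hoang, and Hougardy [7] recently showed that even 2-opt can need exponentially many steps under every pivot rule. These neighborhoods exchange edges that lie far apart on the tour, which window moves cannot do. Orlin, Punnen, and Schulz [14] compute approximate local optima in polynomial time. They bound the *size* of the remaining improvements, whereas we bound their *number*.

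The work closest to ours in technique concerns partitions of edge-colored complete hypergraphs into few monochromatic tight cycles. Bustamante et al. [4] proved that a bounded number of cycles suffices, and Bandyopadhyay and Lo [3] improved the bound. Both proofs use hypergraph regularity. These theorems concern unordered edges, so they do not directly apply to windows, whose optimality depends on the order of the jobs.

We borrow two ideas from this area. The first is the absorption scheme of Erdős, Gyárfás, and Pyber [6]: reserve a flexible structure, cover almost everything else, and absorb the rest. The second is to place leftover elements between tuples of reserved elements [4]. Passing from tight paths to a digraph on random tuples is also a known device; see [2].

**Our Contribution.** All results concern deadline-free instances. Our main result is that the number of improvable windows can be made independent of $n$. For arbitrary, possibly asymmetric setup times, a schedule with at most $2^{O(k^2\log k)}$ improvable windows can be computed in expected polynomial time (Theorem 6). The proof is elementary. Its main ingredient is a greedy procedure that can get stuck only a bounded number of times.

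For $k=2$ and symmetric setup times, we obtain an exact local optimum in polynomial time, even for the multi-window neighborhood of [1] (Theorem 7).

Finally, we show that hill climbing with window moves does not achieve the bound of Theorem 6. For fixed $k\ge5$, it can need exponentially many steps to reach a constant number of improvable windows, and superpolynomially many to reach $o(n/\log n)$ (Theorem 8).

Our algorithms address local optimality only and give no guarantee on the makespan. Outside the case of Theorem 7, we do not decide whether the constant can be replaced by zero.

## 2 Preliminaries

We write $[a,b]$ for the set of integers from $a$ to $b$. An instance $I$ consists of a set $J$ of $n$ jobs, each with a processing time and a type, and of nonnegative integer setup times between types, encoded in binary. We write $\ell(u,v)$ for the setup time from the type of job $u$ to the type of job $v$. In [1], the mapping $\ell$ vanishes on equal types and satisfies the triangle inequality. Our algorithms need neither assumption, and the instances of our lower bound satisfy both.

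A *schedule* is a permutation of $J$. For a sequence $\sigma=(u_0,\dots,u_p)$ of jobs, let $\ell(\sigma):=\sum_{i=1}^p\ell(u_{i-1},u_i)$. Concatenation is written by juxtaposition. All instances are *deadline-free*, that is, every schedule is feasible. The makespan of a schedule $\pi$ is $\ell(\pi)$ plus the total processing time, so it suffices to consider $\ell(\pi)$. Throughout, $2\le k\le n$ and $h:=k+1$.

**Definition 1.** A *$k$-window* is an interval of $k$ positions. It is *improvable* in a schedule $\pi$ if rearranging only the jobs in these positions can decrease $\ell(\pi)$. A schedule is *$k$-window-optimal* if it has no improvable $k$-window. It is *$k$-multi-window-optimal* if it cannot be improved by simultaneously rearranging disjoint intervals of at most $k$ positions each.

Whether a window is improvable depends only on its jobs and its two neighbors. This motivates the next definition.

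**Definition 2.** A sequence of jobs, possibly with repetitions, is *good* if for all $k+2$ consecutive entries $(u_0,\dots,u_{k+1})$, no permutation of $u_1,\dots,u_k$ decreases $\ell(u_0,\dots,u_{k+1})$.

In particular, a single job forms a good sequence.

**Proposition 1.**

a) *Let $A_0,\dots,A_p$ be sequences of length $h$, and let $y_1,\dots,y_p$ be jobs. If every $A_{i-1}y_iA_i$ is good, then $A_0y_1A_1\cdots y_pA_p$ is good.*

b) *If $J$ is partitioned into $p$ good sequences, then their concatenation has at most $hp$ improvable $k$-windows.*

*Proof.* a) Any $h+1$ consecutive entries include exactly one of the entries $y_i$, and they lie inside $A_{i-1}y_iA_i$.

b) Extend each window other than the first and the last by its two neighbors. If the extended window lies in one of the good sequences, the window is not improvable. Each of the $p-1$ borders is crossed by at most $h$ extended windows, and $h(p-1)+2\le hp$. $\square$

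## 3 Optimizing Almost All Windows

By Proposition 1, it suffices to partition $J$ into a bounded number of good sequences. We first show that every job can be embedded in many good sequences, and we compute a small sample of them. We then describe a covering subroutine and a good sequence with exchangeable jobs. Finally, we combine these parts.

We use the following constants, which depend only on $k$:

$$\gamma:=\frac1{h\cdot h!},\qquad \delta:=\gamma^h,\qquad \eta:=\Big(\frac{\delta}{16h}\Big)^2,$$

$$\alpha:=\frac{\eta^2}{48},\qquad \rho:=\frac{\alpha^2}{128(h+1)},\qquad n_0:=\frac1{\rho^2\eta^4}.$$

The number $n_0$ and the reciprocals of the other constants are all $2^{O(k^2\log k)}$. In Propositions 3–5, we assume $n\ge n_0$. Then $k!\le n$, so goodness can be tested by brute force in polynomial time, with an exponent independent of $k$.

**An Observation on Cyclic Orders.** In a cheapest cyclic order of $k+2$ jobs, every window is optimal. We use this fact to obtain good sequences that can be continued in many ways.

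**Proposition 2.** *For every nonempty $X\subseteq J$ and every $y\in J$, there is a nonempty set $C_y\subseteq X^h$ with the following property. For each $A\in C_y$, there are at least $\delta|X|^h$ tuples $B\in C_y$ such that $AyB$ is good.*

*Proof.* Let $D_y$ be the set of tuples $A\in X^h$ such that no permutation of $A$ decreases $\ell(yAy)$. Every tuple in $X^h$ is a permutation of a member of $D_y$, so $|D_y|\ge|X|^h/h!$.

For $A\in D_y$, every cyclic shift of $yA$ is good. Otherwise, permuting the inner $k$ entries of that shift would give a cheaper cyclic order of the same $h+1$ entries. Reading this order from $y$ would contradict $A\in D_y$.

A *line* is a set of $|X|$ tuples of $X^h$ that agree outside one coordinate. There are at most $h|X|^{h-1}$ lines. Start with $D_y$. As long as some line contains at least one but fewer than $\gamma|X|$ remaining tuples, delete these tuples. Each line is treated at most once, so fewer than $\gamma h|X|^h=|X|^h/h!$ tuples are deleted. Hence the set $C_y$ of remaining tuples is nonempty. Every line that meets $C_y$ contains at least $\gamma|X|$ of its members.

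Let $A=(a_1,\dots,a_h)\in C_y$. Replace the coordinates of $A$ from left to right while staying in $C_y$. This yields at least $(\gamma|X|)^h=\delta|X|^h$ tuples $B=(b_1,\dots,b_h)$ with

$$(b_1,\dots,b_i,a_{i+1},\dots,a_h)\in C_y\quad\text{for all } i\in[0,h].$$

Any $h+1$ consecutive entries of $AyB$ have the form $(a_{i+1},\dots,a_h,y,b_1,\dots,b_i)$. This is a cyclic shift of $(y,b_1,\dots,b_i,a_{i+1},\dots,a_h)$ and is therefore good. $\square$

The sets $C_y$ are too large to list. We replace them by a sample of disjoint tuples.

**Definition 3.** A *block* is a sequence of $h$ distinct jobs. A *block system* for $X\subseteq J$ consists of a family $\mathcal B$ of pairwise disjoint blocks of jobs from $X$, and of a nonempty subfamily $K_y\subseteq\mathcal B$ for each $y\in J\setminus X$. We require that every $A\in K_y$ has at least $\eta|X|$ *$y$-successors*, that is, blocks $B\in K_y\setminus\{A\}$ such that $AyB$ is good.

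**Proposition 3.** *If $|X|\ge\sqrt n/\eta^2$, then a block system for $X$ can be computed in expected time $|I|^{O(1)}$, and deterministically in time $n^{O(k)}\cdot|I|^{O(1)}$.*

*Proof.* Choose $X'\subseteq X$ whose size $x$ is a power of two with $x>|X|/2$. Let the sets $C_y$ be given by Proposition 2 for $X'$. Set $M:=\lfloor\delta x/(16h^2)\rfloor$. The assumption on $|X|$ gives

$$M\ge\frac{\delta|X|}{64h^2}\ge\frac{2^8\sqrt n}{\delta^3}.\tag{1}$$

Let $A_1,\dots,A_M$ be uniformly distributed in $(X')^h$ and 7-wise independent.

Call $A_i$ *spoiled* if it contains a job that occurs more than once among all $Mh$ sampled entries. Two entries coincide with probability $1/x$, and each coincidence spoils at most two tuples. The expected number of spoiled tuples is thus at most $(Mh)^2/x\le\delta M/16$. With probability at least $3/4$, at most $\delta M/4$ tuples are spoiled.

Next, let $T$ be a sum of at most $M$ indicator variables that are 6-wise independent. Its sixth central moment is the same as under full independence. In that case, Hoeffding's inequality [9] states that $\Pr[|T-\mathbb ET|\ge a]\le2e^{-2a^2/M}$. The moment is therefore at most $\int_0^\infty12a^5e^{-2a^2/M}\,da\le2M^3$. If $\mathbb ET\ge3\delta M/4$, Markov's inequality yields

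$$\Pr[T<\delta M/2]\le\frac{2M^3}{(\delta M/4)^6}=\frac{2^{13}}{\delta^6M^3}.\tag{2}$$

For each $y\in J\setminus X$, we apply (2) to the following counts:

- the number of indices $j$ with $A_j\in C_y$;
- for each $i$, conditioned on any value of $A_i$ in $C_y$, the number of indices $j\ne i$ such that $A_j\in C_y$ and $A_iyA_j$ is good.

After conditioning on $A_i$, the other tuples are still uniform and 6-wise independent. By Proposition 2, each count has expectation at least $\delta(M-1)\ge3\delta M/4$. There are at most $2nM$ counts. By (1) and (2), the probability that one of them is below $\delta M/2$ is at most $2^{14}n/(\delta^6M^2)\le1/4$.

Let $\mathcal B$ be the family of unspoiled tuples. With probability at least $1/2$, neither failure occurs. Then the families $\mathcal B\cap C_y$ form a block system, since $\delta M/2-\delta M/4\ge\eta|X|$ by (1).

The algorithm does not need to know $C_y$. For each $y$, it starts with $K_y:=\mathcal B$ and repeatedly removes a block with fewer than $\eta|X|$ $y$-successors. If all families stay nonempty, they form a block system. This happens in the event above, because then no block of $\mathcal B\cap C_y$ is ever removed. With independent samples, the expected number of attempts is thus at most two.

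For the deterministic version, identify $(X')^h$ with the field of order $x^h$. The values of a random polynomial of degree at most six at $M$ distinct points are uniform and 7-wise independent. We try all $x^{7h}$ such polynomials. $\square$

**A Covering Subroutine.** We now cover a given job set $Y$ by few good sequences, spending one block per job. In our application, the set of usable jobs may shrink by more than what we spend.

**Definition 4.** A *supply* is a job set $X$ that changes as follows. Any block of jobs from the current set $X$ may be *withdrawn*. Afterwards, $X$ is replaced by some subset of $X$ that contains no job of this block.

**Proposition 4.** *Let $Y$ be a job set disjoint from a supply $X$, and let $\sqrt n/\eta^2\le m\le n$. There is a procedure with the following properties.*

- *Each step removes one job from $Y$ and withdraws one block from $X$.*
- *The procedure runs until $Y=\emptyset$ or $|X|<m$.*
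- *It partitions the removed and withdrawn jobs into at most $9n/(\eta^2m)$ good sequences.*

*It runs in polynomial time, apart from updating the supply and at most $n$ calls to Proposition 3.*

The idea is to extend a sequence greedily while looking one step ahead. If every available extension is a dead end, then many blocks have just become useless for all remaining jobs. This cannot happen often.

*Proof.* The procedure works in *epochs*. At the start of an epoch, let $x\ge m$ be the size of the supply, and compute a block system for the supply. The epoch ends when the supply has lost more than $\eta x/2$ jobs since then, or when the procedure stops.

A block of $\mathcal B$ is *available* if all its jobs are still in the supply. The blocks are disjoint, so at most $\eta x/2$ of them are unavailable at the start of any step. For the current set $Y$, define

$$U:=\bigcup_{y\in Y}K_y.$$

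One step works as follows.

1. Suppose that this is not the first step of the epoch and that the last block $A$ of the current sequence lies in $U$. Then choose $y\in Y$ with $A\in K_y$. Otherwise, open a new empty sequence and choose any $y\in Y$ and any $A\in K_y$. In this case, $A$ serves only to select the next block.
2. Remove $y$ from $Y$ and update $U$.
3. Let $S$ be the set of available $y$-successors of $A$. Then $|S|\ge\eta x/2$. Choose $B\in S$, with $B\in U$ if possible. Withdraw $B$ and append $yB$ to the current sequence.

By Proposition 1a, every sequence built in this way is a suffix of a good sequence, and hence good.

After the first step of an epoch, a new sequence is opened only if the previous step had $S\cap U=\emptyset$. In that step, $S\subseteq K_y$ was contained in $U$ before $y$ was removed. Thus, $U$ lost at least $\eta x/2$ blocks. During an epoch, $U$ never grows, and $|U|\le|\mathcal B|\le x$. Hence an epoch opens at most $1+2/\eta\le3/\eta$ sequences.

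In every epoch except the last, the supply loses more than $\eta m/2$ jobs. There are thus at most $1+2n/(\eta m)\le3n/(\eta m)$ epochs, which gives the claimed number of sequences. Every epoch contains a step, so there are also at most $n$ epochs. $\square$

**A Sequence with Exchangeable Jobs.** The subroutine needs a large supply, so it leaves some jobs uncovered. To handle them, we prepare a good sequence from which jobs can later be taken out and replaced.

**Proposition 5.** *Let $N:=\lfloor\alpha n/4\rfloor$. In polynomial time and with one call to Proposition 3, we can compute a set $Z\subseteq J$ and pairwise disjoint blocks $A_0,\dots,A_N$ of jobs outside $Z$ with the following property. For each $i\in[1,N]$, there are at least $\alpha n$ jobs $z\in Z$ such that $A_{i-1}zA_i$ is good.*

*Proof.* Split $J$ into sets $X$ and $Z$ with $|X|=\lceil n/2\rceil$, so that $|Z|\ge n/3$. Since $n\ge n_0$, we can compute a block system for $X$. Let $d:=\eta|X|$. Keeping the families $K_z$ fixed, apply the following rules exhaustively.

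- Discard a block if it lies in $K_z$ for fewer than $\eta|Z|/4$ surviving jobs $z\in Z$.
- Discard a job $z\in Z$ if more than $d/2$ blocks of $K_z$ have been discarded.

Count the pairs $(z,A)$ such that $A\in K_z$ and $A$ is discarded while $z$ still survives. By the first rule, there are at most $|X|\cdot\eta|Z|/4=d|Z|/4$ such pairs. Each discarded job occurs in more than $d/2$ of them. Hence at most $|Z|/2$ jobs are discarded. A surviving job $z$ has $|K_z|\ge d$, so some block survives as well.

Let $A_0$ be a surviving block. Suppose that distinct surviving blocks $A_0,\dots,A_{i-1}$ have been chosen, where $i\le N$. Note that $N\le d/4$. The block $A_{i-1}$ lies in $K_z$ for at least $\eta|Z|/4$ surviving jobs $z$. For each of them, at least $d-d/2-d/4=d/4$ of the $z$-successors of $A_{i-1}$ survive and have not been chosen yet. By averaging, some surviving block that has not been chosen is a $z$-successor of $A_{i-1}$ for at least

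$$\frac{\eta|Z|}{4}\cdot\frac d4\cdot\frac1{|X|}=\frac{\eta^2|Z|}{16}\ge\alpha n$$

jobs $z$. We choose this block as $A_i$. The set $Z$ that we return includes the discarded jobs. $\square$

**The Algorithm.** We now prove the main result.

**Theorem 6.** *There is a function $c(k)\in2^{O(k^2\log k)}$ such that the following holds. Given a deadline-free instance $I$ with arbitrary setup times and an integer $k$, a schedule with at most $c(k)$ improvable $k$-windows can be computed*

a) *by a randomized algorithm that is always correct, in expected time $|I|^{O(1)}$, and*

b) *deterministically in time $n^{O(k)}\cdot|I|^{O(1)}$.*

*Proof.* If $n<n_0$, we return any schedule. Otherwise, set

$$N:=\lfloor\alpha n/4\rfloor,\qquad q:=\lfloor\alpha N/4\rfloor,\qquad m:=\frac{q}{2(h+1)}.$$

Since $n\ge n_0$, we have $N\ge\alpha n/8$ and $q\ge\alpha^2n/64$. Therefore, $m\ge\rho n\ge\sqrt n/\eta^2\ge h$.

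*Step 1: Reserving jobs.* Apply Proposition 5. We call the place between $A_{i-1}$ and $A_i$ *slot $i$*. A job $z\in Z$ *fits* this slot if $A_{i-1}zA_i$ is good. Since $N\le\alpha n$, we can greedily fill the slots with distinct fitting jobs $z_1,\dots,z_N$. By Proposition 1a, the sequence

$$\sigma:=A_0z_1A_1\cdots z_NA_N$$

is good. It stays good whenever the job in a slot is replaced by another fitting job.

Call a job of $Z$ *versatile* if it fits at least $\alpha N/2$ slots. There are at least $\alpha nN$ pairs of a slot and a fitting job, and the jobs that are not versatile account for at most $\alpha nN/2$ of them. Hence at least $\alpha n/2$ jobs are versatile. Since $\alpha n/2-N\ge q$, we can reserve a set $Q$ of $q$ versatile jobs outside $\sigma$.

*Step 2: Covering most other jobs.* Let $W$ be the set of jobs that are neither in $\sigma$ nor in $Q$. Choose $Y\subseteq W$ of size $\lfloor|W|/(h+1)\rfloor$. Apply Proposition 4 with the supply $X:=W\setminus Y$, which loses only the withdrawn jobs.

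The inequalities $h|Y|\le|X|\le h|Y|+h$ hold initially and are preserved by every step. When the procedure stops, we therefore have $|Y|\le|X|\le m$. Thus, the set $L$ of uncovered jobs of $W$ satisfies $|L|\le2m=q/(h+1)$.

*Step 3: Absorbing the rest.* Partition $L\cup Q$ into a new set $Y\supseteq L$ of size $\lfloor(|L|+q)/(h+1)\rfloor$ and a set $R\subseteq Q$. This is possible by the bound on $|L|$. We have

$$h|Y|\le|R|\le h|Y|+h.\tag{3}$$

Call slot $i$ *open* while it still holds $z_i$. We apply Proposition 4 to $Y$ and the supply

$$X:=\{z_i\mid\text{slot } i\text{ is open and at least } h\text{ jobs of } R\text{ fit it}\}.$$

When a block is withdrawn, we take its $h$ jobs out of $\sigma$. We refill their slots with distinct fitting jobs from $R$, and these jobs leave $R$. By the definition of $X$, they can be chosen greedily. The set $R$ and the set of open slots only shrink, so $X$ is indeed a supply. Every step preserves (3) and the goodness of $\sigma$.

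At most $q\le\alpha N/4$ slots are ever refilled. Thus, every job of $R$ always fits at least $\alpha N/4$ open slots. Counting pairs of a job in $R$ and an open slot that it fits gives

$$|R|\cdot\frac{\alpha N}4\le|R|\cdot|X|+hN.$$

As long as $|R|\ge8h/\alpha$, this implies $|X|\ge\alpha N/8\ge m$, and (3) implies $Y\ne\emptyset$. When the procedure stops, we thus have $|Y|\le|R|<8h/\alpha$. Each remaining job of $Y\cup R$ becomes a sequence of its own.

We have now partitioned $J$ into the sequence $\sigma$, the sequences from two applications of Proposition 4, and these single jobs. Since $m\ge\rho n$, the number of good sequences is at most

$$p:=1+\frac{18}{\eta^2\rho}+\frac{16h}{\alpha}.$$

We return their concatenation. By Proposition 1b, the theorem holds with $c(k):=\max(n_0,hp)$. The algorithm calls Proposition 3 at most $2n+1$ times, and all other work takes time $|I|^{O(1)}$. $\square$

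**An Exact Algorithm for Windows of Two Jobs.** For $k=2$ and symmetric setup times, the objective splits into two parts that can be treated separately.

**Theorem 7.** *For deadline-free instances with symmetric setup times, a 2-multi-window-optimal schedule can be computed in polynomial time. In particular, this schedule is 2-window-optimal.*

*Proof.* Write $\ell(\pi)=\mathrm{odd}(\pi)+\mathrm{even}(\pi)$, where the two terms sum $\ell(\pi(i),\pi(i+1))$ over odd and even $i$, respectively. In every schedule, the pairs counted by $\mathrm{odd}$ form a matching of size $\lfloor n/2\rfloor$.

Compute a minimum-weight matching of this size [5]. List its pairs in any fixed order, followed by the unmatched job if $n$ is odd. Orient the pairs so that $\mathrm{even}$ is minimized. This is a shortest-path problem with two states per pair. Let $\pi$ be the resulting schedule.

Let $\pi'$ arise from $\pi$ by disjoint swaps of adjacent positions $(i,i+1)$. Let $\pi''$ arise by performing only those swaps with odd $i$. The choice of the matching gives $\mathrm{odd}(\pi')\ge\mathrm{odd}(\pi)$. The choice of the orientations gives $\mathrm{even}(\pi'')\ge\mathrm{even}(\pi)$.

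Now let $j\in[1,n-1]$ be even. If $(j,j+1)$ is one of the swaps, then no other swap touches these positions. By symmetry, their setup time is the same in $\pi'$ and $\pi''$. Otherwise, only swaps with odd index touch these positions, so they hold the same jobs in $\pi'$ and $\pi''$. Hence $\mathrm{even}(\pi')=\mathrm{even}(\pi'')$, and $\ell(\pi')\ge\ell(\pi)$. $\square$

## 4 A Lower Bound for Hill Climbing

We now show that hill climbing with window moves cannot match Theorem 6. The construction is a chain of counters in which every second counter must move twice as often as its predecessor.

Such doubling chains are the usual source of exponential lower bounds; see [7, 12]. In particular, Heimann, Hoang, and Hougardy proved an exponential bound for all pivot rules for binary constraints on five-valued variables that each occur at most twice (see the introduction of [7]). Our chain for $k=5$ is a system of this kind. What we add is its realization by setup times, together with a count of improvable windows.

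**Theorem 8.** *Let $k\ge5$, $b\ge0$, and $s\ge1$ be integers. There is a deadline-free instance with $n=(b+1)(2sk+1)$ jobs and a schedule $\pi$ such that the following hold.*

- *Every job has its own type. The setup times are asymmetric, satisfy the triangle inequality, and have $O(s+\log(b+1))$ bits.*
- *Every sequence of improving steps from $\pi$, each changing fewer than $2k$ positions, needs at least $2^{s-1}$ steps to reach a schedule with at most $b$ improvable $k$-windows.*

*Proof.* Let $r:=2s$. For $i\in[1,r]$, set $\mu_i:=1$ if $i$ is odd and $\mu_i:=2$ if $i$ is even.

The instance consists of $b+1$ copies of one gadget, in a fixed order. The gadget consists of the *groups* $G_0:=\{(0,-1)\}$ and $G_i:=\{(i,a)\mid a\in\mathbb Z_k\}$ for $i\in[1,r]$. All processing times are one. The following ordered pairs of jobs are *allowed* and receive a weight $w$.

- Inside a group $G_i$ with $i\ge1$, the pair $((i,a),(i,a+1))$ has weight $0$.
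- Inside a gadget, the pair $((i-1,a),(i,a'))$ is allowed if $e:=(\mu_i(a+1)-a')\bmod k$ lies in $[0,\mu_i]$. Its weight is $3^{r-i}e$.
- Every pair from the group $G_r$ of one gadget to the group $G_0$ of the next has weight $0$.

All other pairs of distinct jobs have weight $H:=(b+1)3^r$. Set $\ell(u,v):=H+w(u,v)$ for $u\ne v$, and $\ell(u,u):=0$. All nonzero setup times lie between $H$ and $2H$, so the triangle inequality holds. A step is improving exactly if it decreases the total weight of consecutive pairs.

For $i\ge1$, the group $G_i$ is in *state* $x_i\in\mathbb Z_k$ if it is scheduled consecutively as

$$(i,x_i),\ (i,x_i+1),\ \dots,\ (i,x_i-1).$$

Set $x_0:=0$, and define the *lag* $e_i:=(\mu_ix_{i-1}-x_i)\bmod k$. A schedule is *regular* if the gadgets and their groups appear in order, every group is in some state, and all lags satisfy $e_i\le\mu_i$.

**Claim 1.** *A schedule uses only allowed pairs if and only if it is regular. In that case, each gadget contributes weight $\sum_{i=1}^r3^{r-i}e_i$.*

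*Proof.* No allowed pair leads to an earlier group. So if only allowed pairs are used, the groups appear consecutively and in order. The first kind of pair forces each group into a state. The pair between $G_{i-1}$ and $G_i$ is then $((i-1,x_{i-1}-1),(i,x_i))$. It is allowed exactly if $e_i\le\mu_i$, and its weight is then $3^{r-i}e_i$. Conversely, every pair in a regular schedule is of one of the three allowed kinds. $\blacksquare$

Let $\pi$ be the regular schedule in which every gadget has $x_1=-1$ and $x_i=\mu_ix_{i-1}$ for $i\ge2$. Then $e_1=1$, and all other lags are zero. The weight of $\pi$ is $(b+1)3^{r-1}<H$. By Claim 1, every schedule reached by improving steps is regular.

For a gadget in a regular schedule, define

$$\Psi:=\sum_{i=1}^rP_ie_i,\qquad\text{where } P_i:=\prod_{j=i+1}^r\mu_j.$$

In $\pi$, every gadget has $\Psi=P_1=2^s$.

**Claim 2.** *In a regular schedule, every gadget with $\Psi>0$ contains an improvable $k$-window.*

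*Proof.* Let $i$ be the largest index with $e_i>0$, and increase $x_i$ by one. This rearranges only the $k$ jobs of $G_i$. It decreases $e_i$ by one and, if $i<r$, raises $e_{i+1}$ from $0$ to $\mu_{i+1}\le2$. The schedule stays regular, and its weight decreases since $3^{r-i}>2\cdot3^{r-i-1}$. $\blacksquare$

**Claim 3.** *If two regular schedules differ in fewer than $2k$ positions, then the values of $\Psi$ differ by at most two in each gadget.*

*Proof.* Changing the state of a group changes all its $k$ positions. So at most one state differs, say $x_i$. Let primes denote the values in the second schedule, and set $d:=e_i-e_i'$. Then $|d|\le\mu_i$ and $x_i'-x_i\equiv d\pmod k$.

If $i=r$, then $\Psi$ changes by $|d|\le2$. If $i<r$, then the integer $e_{i+1}'-e_{i+1}-\mu_{i+1}d$ is divisible by $k$. Its absolute value is at most $\mu_{i+1}(1+\mu_i)\le4<k$, so it is zero. Hence $\Psi'-\Psi=-dP_i+\mu_{i+1}dP_{i+1}=0$. $\blacksquare$

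By Claim 2, a regular schedule with at most $b$ improvable windows has a gadget with $\Psi=0$. By Claim 3, reaching it from $\pi$ takes at least $2^{s-1}$ steps. $\square$

For fixed $k$, we have $s=\Theta(n/(b+1))$. The bound is thus exponential in $n$ for constant $b$, and superpolynomial for $b=o(n/\log n)$.

The theorem applies to the algorithms Win and Win+Swap of [1] when they are started from $\pi$. They exceed radius $k$ only after reaching a $k$-window-optimal schedule, and until then each of their steps changes at most $k$ positions. The theorem does not cover multi-window steps.

## 5 Conclusion

Without deadlines, all but $2^{O(k^2\log k)}$ windows of a schedule can be made optimal in expected polynomial time, whatever the setup times are. For fixed $k\ge5$, hill climbing with window moves can need exponentially many steps to achieve the same. The constant is far too large for practical use, so the result is one about complexity.

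The main remaining question is whether the last improvable windows can be removed in deadline-free instances. We settled this only for $k=2$ and symmetric setup times. Theorem 6 restricts possible hardness proofs: unless PLS is solvable in polynomial time, a reduction for fixed $k$ cannot remain correct when $c(k)$ windows are allowed to be improvable. It would also be interesting to know whether $c(k)$ can be made polynomial in $k$, and whether Theorem 6 has an analogue for the multi-window neighborhood.
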